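\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{algo}{Algorithm}

\begin{document}
\title{\textbf{A Short Proof that Cubic Regularization Converges Quadratically under a Local Error Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yue, Zhou and So proved that the cubic regularization (CR) method converges Q-quadratically when the objective satisfies a local error bound (EB) relative to its second-order critical points, which need not be isolated. We give a short, self-contained proof of their theorem under the same hypotheses. The original proof has two substantial ingredients: the global convergence theory of the CR method, which it quotes, and a bound on the step length, which it derives from a matrix identity. We obtain each in a few lines by inserting a test point into the inequality that defines the method. Neither the characterization of the global minimizers of the cubic model nor a sufficient decrease estimate is needed, and the proof works for the cube of any norm. Separately, we give an elementary proof that the EB condition is equivalent to quadratic growth, without the separation hypothesis of Yue, Zhou and So.
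\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f:\RR^n\to\RR$ be twice continuously differentiable, and suppose that we wish to solve
\[
\min_{x\in\RR^n} f(x).
\]
Each step of the cubic regularization (CR) method minimizes the second-order Taylor polynomial of $f$ plus a multiple of the cubed step length. The method goes back to Griewank~\cite{G81}, and its worst-case complexity was analyzed by Nesterov and Polyak~\cite{NP06}. Both works show that the iterates can accumulate only in the set
\[
\X:=\{x\in\RR^n:\ \nabla f(x)=0,\ \nabla^2 f(x)\succeq0\}
\]
of second-order critical points, and that convergence is quadratic if the Hessian at an accumulation point is positive definite. This last requirement excludes problems whose minimizers form a continuum, such as phase retrieval and factorized low-rank matrix recovery. Yue, Zhou and So~\cite[Theorem~2]{YZS19} showed that the quadratic rate persists under the following condition.

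\begin{defi}[EB Condition]
The function $f$ satisfies the local error bound (EB) condition if, for some $\kappa,\rho>0$,
\begin{equation}\label{eq:eb}
\dist(x,\X)\le\kappa\|\nabla f(x)\|\quad\text{for all $x$ with }\dist(x,\X)\le\rho.
\end{equation}
\end{defi}

Their result has since been taken in several directions. Wang {\it et al.}~\cite{WZLL18} added momentum to the method, Zhou {\it et al.}~\cite{ZWL18} worked under the Kurdyka--\L{}ojasiewicz property, and Li {\it et al.}~\cite{LMZ24} worked under generalized metric subregularity. Liu {\it et al.}~\cite{LPQ23} treated composite objectives. Rebjock and Boumal~\cite{RB25} allowed inexact subproblem solutions, relying on the equivalence of the error bound with the Polyak--\L{}ojasiewicz, quadratic growth and Morse--Bott properties near a local minimizer. These works aim at greater generality. For the theorem itself, the simplest earlier proof known to us is the original one, which has three parts.
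\begin{enumerate}
\item[(a)] \emph{The iterates approach $\X$.} This is quoted from~\cite{G81,NP06}. The proof in~\cite{NP06} starts from the fact that a global minimizer $x^+$ of the cubic model at $x$, with parameter $\sigma$, satisfies
\begin{equation}\label{eq:hidden}
\nabla^2 f(x)+\tfrac{\sigma}{2}\|x^+-x\|I_n\succeq0,
\end{equation}
which is obtained there from a duality theorem for the nonconvex subproblem. It then derives a sufficient decrease estimate, sums this to show that the steps tend to zero, and bounds the gradient and the negative curvature by the step length.
\item[(b)] \emph{The step length is at most a constant times the distance to $\X$.} This is the key lemma of~\cite{YZS19}. The stationarity equation of the model is rearranged into an identity involving a shifted Hessian at the nearest point of $\X$. The two sides are estimated in norm, and the resulting quadratic inequality is solved.
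\item[(c)] \emph{The new gradient is of the order of the squared step length.} With (a), (b) and~\eqref{eq:eb}, this yields a quadratic recursion, and a geometric series finishes the proof.
\end{enumerate}

In this paper we keep the routine part (c) and replace the arguments for (a) and (b) by direct comparisons of model values. For (a), we compare the new iterate with a fixed point and pass to the limit. This shows that an accumulation point minimizes its own cubic model, which gives the first- and second-order conditions at once. For (b), we compare the new iterate with the nearest point of $\X$. If that point is at distance $d$, a step of length $r>d$ improves on it by only $O(dr^2)$ in the Taylor polynomial, while paying an extra $\frac{\sigma}{6}(r^3-d^3)$ in the penalty. Hence $r=O(d)$. In this way \eqref{eq:hidden}, the estimates built on it, and the matrix identity all drop out. The proof quotes nothing beyond elementary calculus.

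Both comparisons have precedents. The limiting argument is the usual one for majorization--minimization methods, where it gives first-order stationarity; see Razaviyayn {\it et al.}~\cite[Theorem~1]{RHL13}. Comparison with the nearest solution was used by Yamashita and Fukushima~\cite{YF01} for the Levenberg--Marquardt method, and the scheme in (c) also appears in their work. Their model is strongly convex, and the nonconvexity of the cubic model is singled out in~\cite{YZS19} as a major obstacle to such arguments. Our observation is that the comparison works without convexity, because the negative curvature of the Taylor polynomial is only $O(d)$.

Section~\ref{sec:CR} specifies the method, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:eb}, which is independent of that proof, shortens and slightly strengthens the result of~\cite{YZS19} on quadratic growth. Section~\ref{sec:concl} concludes.

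\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The set $\X$ is closed. When it is non-empty, $\hat x$ denotes an arbitrarily chosen point of $\X$ nearest to $x$, and $\mathcal{N}(\X;\rho):=\{x:\dist(x,\X)\le\rho\}$. Sublevel sets are written $\mathcal{L}(t):=\{y:f(y)\le t\}$. A sequence $x^k\to x^*$ converges \emph{at least Q-quadratically} if $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$ for some $C$ and all large $k$. Results of~\cite{YZS19} are numbered as in its arXiv version.

\section{The Cubic Regularization Method}\label{sec:CR}
Our setting is that of~\cite{YZS19}. For $x\in\RR^n$ and $\sigma>0$, the Taylor polynomial and the cubic model of $f$ at $x$ are
\begin{align*}
q_x(p)&:=f(x)+\nabla f(x)^T(p-x)+\tfrac12(p-x)^T\nabla^2f(x)(p-x),\\
f_\sigma(p;x)&:=q_x(p)+\tfrac{\sigma}{6}\|p-x\|^3.
\end{align*}
Fix a starting point $x^0$.

\begin{ass}\label{ass:lip}
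There are a closed convex set $\F$ with $\mathcal{L}(f(x^0))\subset\operatorname{int}(\F)$ and a constant $L>0$ such that $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\F$.
\end{ass}

Since $\nabla f(p)-\nabla q_x(p)=\int_0^1\big[\nabla^2f(x+t(p-x))-\nabla^2f(x)\big](p-x)\,dt$, this assumption gives the familiar estimate
\begin{equation}\label{eq:taylor}
\|\nabla f(p)-\nabla q_x(p)\|\le\tfrac L2\|p-x\|^2,\quad\forall x,p\in\F.
\end{equation}

\begin{algo}[The CR Method]\label{alg:CR}\normalfont
Fix $\bar\sigma\in(0,L]$. For $k=0,1,\dots$, choose $\sigma_k\in[\bar\sigma,2L]$ and a global minimizer $x^{k+1}$ of $f_{\sigma_k}(\cdot\,;x^k)$ at which $f$ does not exceed the model. That is,
\begin{equation}\label{eq:CR}
f(x^{k+1})\ \le\ f_{\sigma_k}(x^{k+1};x^k)\ \le\ f_{\sigma_k}(p;x^k),\quad\forall p\in\RR^n.
\end{equation}
\end{algo}

Ways of finding such a $\sigma_k$ are described in~\cite{NP06}. They play no role here, as the analysis applies to every sequence satisfying~\eqref{eq:CR} with $\sigma_k\in[\bar\sigma,2L]$.

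\section{Quadratic Convergence by Comparison of Model Values}\label{sec:main}
We first hold the test point $p$ in~\eqref{eq:CR} fixed and let $k$ tend to infinity.

\begin{lem}\label{lem:limit}
In Algorithm~\ref{alg:CR}, the values $f(x^k)$ are non-increasing, and every accumulation point of $\{x^k\}_{k\ge0}$ lies in $\X$.
\end{lem}
\begin{proof}
Taking $p=x^k$ in~\eqref{eq:CR} gives $f(x^{k+1})\le f(x^k)$. An accumulation point $\bar x$ therefore satisfies
\[
f(\bar x)\le f(x^{k+1})\le f_{2L}(p;x^k)\quad\text{for all $k$ and $p$}.
\]
Along a subsequence with $x^k\to\bar x$, this yields $f(\bar x)\le f_{2L}(p;\bar x)$ for all $p$, with equality at $p=\bar x$. So $\bar x$ minimizes $f_{2L}(\cdot\,;\bar x)$. The gradient and Hessian of this function at $\bar x$ are $\nabla f(\bar x)$ and $\nabla^2f(\bar x)$, and hence $\bar x\in\X$.
\end{proof}

Next we take the nearest second-order critical point as the test point.

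\begin{lem}\label{lem:step}
Let Assumption~\ref{ass:lip} hold, let $x,\hat x\in\F$ and $\sigma>0$, and let $x^+$ be a global minimizer of $f_\sigma(\cdot\,;x)$. Then
\[
\|x^+-x\|\le\Big(1+\frac{18L}{\sigma}\Big)\dist(x,\X).
\]
\end{lem}
\begin{proof}
Put $r=\|x^+-x\|$, $d=\|\hat x-x\|$ and $h=x^+-\hat x$. We may assume that $r>d$, so that $\|h\|\le2r$. Since $\nabla f(\hat x)=0$ and $\nabla^2f(\hat x)\succeq0$, \eqref{eq:taylor} and Assumption~\ref{ass:lip} give
\[
\|\nabla q_x(\hat x)\|\le\tfrac L2d^2\qquad\text{and}\qquad h^T\nabla^2f(x)h\ge-Ld\|h\|^2.
\]
Using $f_\sigma(x^+;x)\le f_\sigma(\hat x;x)$ and expanding the quadratic $q_x$ about $\hat x$, we get
\[
\tfrac\sigma6(r^3-d^3)\le q_x(\hat x)-q_x(x^+)=-\nabla q_x(\hat x)^Th-\tfrac12h^T\nabla^2f(x)h\le Ld^2r+2Ldr^2.
\]
As $d<r$, dividing by $r^2$ gives $\frac\sigma6(r-d)\le3Ld$.
\end{proof}

We can now prove the theorem of Yue, Zhou and So.

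\begin{thm}[{\cite[Theorem 2]{YZS19}}]\label{thm:main}
Let Assumption~\ref{ass:lip} and the EB condition hold, and let $\{x^k\}_{k\ge0}$ be generated by Algorithm~\ref{alg:CR}. If $\mathcal{L}(f(x^{k_0}))$ is bounded for some $k_0\ge0$, then $\{x^k\}_{k\ge0}$ converges at least Q-quadratically to some $x^*\in\X$.
\end{thm}
\begin{proof}
Write $r_k=\|x^{k+1}-x^k\|$, $d_k=\dist(x^k,\X)$ and $c=1+18L/\bar\sigma$. By Lemma~\ref{lem:limit}, the iterates with $k\ge k_0$ stay in the compact set $\mathcal{L}(f(x^{k_0}))\subset\operatorname{int}(\F)$ and accumulate only in $\X$. Hence $d_k\to0$, and for all large $k$ we have $d_k\le\rho$ and $x^k,\hat x^k\in\F$. From now on $k$ is large. Lemma~\ref{lem:step} gives $r_k\le cd_k$, so $r_k\to0$.

The gradient of the model vanishes at $x^{k+1}$, so $\|\nabla q_{x^k}(x^{k+1})\|=\frac{\sigma_k}{2}r_k^2\le Lr_k^2$. By~\eqref{eq:taylor}, $\|\nabla f(x^{k+1})\|\le\frac32Lr_k^2$. With $M=\frac32c\kappa L$, the EB condition then yields
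\[
r_{k+1}\le cd_{k+1}\le c\kappa\|\nabla f(x^{k+1})\|\le Mr_k^2.
\]
In particular, $r_{k+1}\le r_k/2$ eventually. The steps are thus summable, so $x^k$ converges to a point $x^*$, which lies in $\X$ by Lemma~\ref{lem:limit}. Finally, since $r_k\le cd_k\le c\|x^k-x^*\|$,
\[
\|x^{k+1}-x^*\|\le\sum_{j>k}r_j\le2r_{k+1}\le2Mr_k^2\le2Mc^2\|x^k-x^*\|^2.\qedhere
\]
\end{proof}

\smallskip
{\bf Remark (constants).} We have not optimized Lemma~\ref{lem:step}. For $\sigma\le2L$, its constant exceeds that of~\cite[Lemma~1]{YZS19} by a factor less than nine. This affects only the constant $C$ in the quadratic rate, which the theorem leaves unspecified.

\smallskip
{\bf Remark (other norms).} Inequality~\eqref{eq:hidden} and the matrix identity of~\cite{YZS19} both depend on the gradient of the penalty being a multiple of the step. Our proof does not, and so Theorem~\ref{thm:main} remains true when the penalty is the cube of an arbitrary, possibly nonsmooth, norm. (Such penalties are studied in~\cite{GT23}.) To see this, measure vectors in that norm, gradients in the dual norm $\|\cdot\|_*$, and Hessians in the induced norm. Lemma~\ref{lem:limit} needs only that the penalty is $o(\|p-\bar x\|^2)$, and Lemma~\ref{lem:step} is unchanged. In the proof of the theorem, take $p=x^{k+1}+th$ in~\eqref{eq:CR}, use $\|p-x^k\|\le r_k+t\|h\|$, and let $t\downarrow0$. This gives $\nabla q_{x^k}(x^{k+1})^Th\ge-\frac{\sigma_k}{2}r_k^2\|h\|$ for all $h$, and hence the required bound $\|\nabla q_{x^k}(x^{k+1})\|_*\le\frac{\sigma_k}{2}r_k^2$.

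\section{Error Bound and Quadratic Growth}\label{sec:eb}
To verify the EB condition for certain classes of functions, Yue, Zhou and So show that it is equivalent to quadratic growth~\cite[Theorem~1]{YZS19}. Their proof uses Ekeland's variational principle and limiting subdifferentials, and it assumes that points of $\X$ with different objective values are uniformly separated. All three can be avoided by reading the curvature of $f$ directly from~\eqref{eq:eb}. In this section $\X$ is assumed to be non-empty.

\begin{lem}\label{lem:curv}
Let the EB condition hold. For $x\in\RR^n$, put $u=x-\hat x$ and $H=\nabla^2f(\hat x)$. Then $u^THu\ge\|u\|^2/\kappa$.
\end{lem}
\begin{proof}
We may assume that $u\ne0$. For any $v\in\RR^n$ and small $t>0$, the triangle inequality and~\eqref{eq:eb} give
\[
\|u\|=\dist(x,\X)\le\|u-tv\|+\dist(\hat x+tv,\X)\le\|u-tv\|+\kappa\|\nabla f(\hat x+tv)\|.
\]
The right-hand side equals $\|u\|-t\,u^Tv/\|u\|+\kappa t\|Hv\|+o(t)$. Therefore
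\[
u^Tv\le\kappa\|u\|\,\|Hv\|,\quad\forall v\in\RR^n.
\]
In particular, $u$ is orthogonal to $\ker H$, so $u=Hw$ for some $w$, and $u^Tw\le\kappa\|u\|^2$. Since $H\succeq0$,
\[
0\le(\kappa u-w)^TH(\kappa u-w)=\kappa^2u^THu-2\kappa\|u\|^2+u^Tw\le\kappa^2u^THu-\kappa\|u\|^2.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:qg}
Let $\nabla^2f$ be uniformly continuous on $\mathcal{N}(\X;\gamma)$ for some $\gamma>0$. Then the EB condition holds if and only if there are $\alpha,\beta>0$ such that
\begin{equation}\label{eq:qg}
f(x)\ge f(\hat x)+\tfrac\alpha2\dist^2(x,\X),\quad\forall x\in\mathcal{N}(\X;\beta).
\end{equation}
\end{thm}
\begin{proof}
Define $u$ and $H$ as in Lemma~\ref{lem:curv}. If $\|u\|\le\gamma$, the segment from $\hat x$ to $x$ lies in $\mathcal{N}(\X;\gamma)$. Taylor's formula and uniform continuity then give
\[
f(x)-f(\hat x)=\tfrac12u^THu+o(\|u\|^2),\qquad\nabla f(x)^Tu=u^THu+o(\|u\|^2),
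\]
uniformly in $x$ as $\|u\|=\dist(x,\X)\to0$. If~\eqref{eq:eb} holds, the first expansion and Lemma~\ref{lem:curv} give~\eqref{eq:qg} for any $\alpha\in(0,1/\kappa)$ and small enough $\beta$. If~\eqref{eq:qg} holds, the two expansions give $\|\nabla f(x)\|\,\|u\|\ge\nabla f(x)^Tu\ge(\alpha-o(1))\|u\|^2$. This is~\eqref{eq:eb} for any $\kappa>1/\alpha$ and small enough $\rho$.
\end{proof}

\smallskip
{\bf Remark.} The passage from~\eqref{eq:qg} to~\eqref{eq:eb} is essentially that of~\cite{YZS19}, so the simplification lies in the other direction. Rebjock and Boumal~\cite{RB25} obtain the analogous equivalence, also with an arbitrarily small loss in the constants, near a local minimizer and with $\X$ replaced by the set of local minimizers of the same value. Lemma~\ref{lem:curv} corresponds to the curvature bound in their Morse--Bott property, but it uses no manifold structure.

\section{Conclusions}\label{sec:concl}
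Quadratic convergence of the CR method under the EB condition follows from Taylor's formula and the defining inequality~\eqref{eq:CR}. A fixed test point shows that the iterates approach $\X$, the nearest point of $\X$ bounds the step, and test points close to the new iterate bound the new gradient. Since Theorem~\ref{thm:main} has the hypotheses and conclusion of~\cite[Theorem~2]{YZS19}, it can be used unchanged in the applications given there, including phase retrieval and low-rank matrix recovery. The argument does use that the subproblems are solved globally, as that theorem assumes. It is not a substitute for the analyses of inexact methods in~\cite{LPQ23,RB25}.

\end{document}
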